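# Dispersion Gaps Bound Causal Bias: Optimal Confidence Intervals for Poisson DAGs with Arbitrary Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Equidispersion tests decide whether a Poisson DAG fits count data. They do not say how wrong its causal predictions can be, since weak confounders and reversed edges can pass the tests. We show that observable dispersion bounds this error, whatever the hidden variables. The bound yields finite-sample confidence intervals for interventional means that require no causal sufficiency, faithfulness, or sensitivity parameter. We also determine their optimal length. Suppose there are $n$ observations of $p$ counts, the fitted model has dispersion misfit $\delta_k$ at the treatment and $\delta_+$ in total, and $r=\min\{1,\delta_++\sqrt{p/n}\}$. With a known causal ordering, the minimax length has order $\sqrt{(\delta_k+n^{-1/2})\,r}$. With an unknown ordering and bounded rates, it has order $\sqrt r$, up to a factor $L^{O(\log\log L)}$ in the number $L$ of fitted layers. For fixed $p$ and bounded rates, a single interval is valid under all hidden confounding and all orderings. It shrinks at the optimal uniform rate $n^{-1/4}$ over Poisson DAGs, and at rate $n^{-1/2}$ at each of them.

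## 1 Introduction

A Poisson variable is equidispersed given all its causes, and overdispersed when a cause is left out. Park & Raskutti (2015) used this fact to identify Poisson directed acyclic graphs (DAGs). PoET (Anonymous, 2026) turns it into tests that assign nodes to layers. When a hidden variable makes a test fail, PoET labels the affected node and its descendants as violations.

Neither outcome tells the analyst how far to trust a predicted intervention. Passing the tests leaves open weak confounders at many nodes and edges pointing the wrong way. Failing them gives no causal conclusion, however small the violation. In unrestricted models nothing better is possible, because hidden confounding or an unknown ordering rules out uniformly consistent inference (Robins et al., 2003).

We show that Poisson mechanisms remove this obstruction, and we quantify what remains. Our contributions are below. Appendix A.1 discusses earlier work.

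- *From test to bias bound.* With a known ordering, hidden-confounding bias is at most a constant times the geometric mean of two observable dispersion scores (Lemma 1).
- *A bound that survives a wrong ordering.* Layerwise scores of any fitted Poisson DAG bound its divergence from the true system, including the hidden variables. The constant is 2, whatever the dimension (Theorem 2).
- *Honest intervals of optimal length.* We construct finite-sample intervals and prove matching lower bounds in $n$, $p$, and the misfit (Theorems 3–5).
- *Uniformly valid root-$n$ inference.* One interval is valid for every graph and every hidden variable, yet has parametric length at every Poisson DAG with bounded rates (Corollary 6).

For an exactly fitting model with boundedly many layers, the optimal lengths are as follows.

| | $p\le n$ | $p\ge n$ |
|---|---|---|
| Known ordering | $p^{1/4}n^{-1/2}$ | $n^{-1/4}$ |
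| Unknown ordering | $p^{1/4}n^{-1/4}$ | $1$ |

## 2 Preliminaries

We observe $n\ge2$ independent copies of $\boldsymbol X=(X_1,\dots,X_p)\in\mathbb N_0^p$. Write $\pi(z;\lambda)=e^{-\lambda}\lambda^z/z!$. Fix $0<a\le1/2$, $b\ge2$, and $x_0\in\mathbb N_0$. Unless stated otherwise, positive constants $c,C$ depend only on $(a,b,x_0)$.

### 2.1 Graph notation and topological layers

For a DAG $H$ on $V=\{1,\dots,p\}$, let $\mathrm{Pa}_H(j)$ be the parents of $j$. A set is *ancestral* if it contains the parents of its members. Layer $\mathcal L_t$ consists of the nodes whose longest incoming directed path has $t-1$ edges. Let $L$ be the number of layers, and put $S_t=\mathcal L_1\cup\dots\cup\mathcal L_t$, with $S_0=\emptyset$.

### 2.2 Poisson DAG models with hidden variables

A *model* $M$ consists of a DAG $G$, a hidden variable $U$ with an arbitrary law $P_U$, and measurable rate functions $\lambda_j\ge0$. Along a topological ordering of $G$,

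$$X_j\mid (U,\text{ earlier nodes})\sim\mathrm{Poisson}\{\lambda_j(\boldsymbol X_{\mathrm{Pa}_G(j)},U)\}.\tag{1}$$

We also write $M$ for the joint law of $(U,\boldsymbol X)$, and $\lambda_j$ for the realized rate.

Equation (1) covers every acyclic structural model with independent noises whose observed nodes are Poisson given their parents: collect the noises of all hidden nodes in $U$. It also covers negative-binomial and zero-inflated Poisson mechanisms, which are Poisson mixtures. We use two classes:

- $\mathcal M_\uparrow$ contains the models for which $1,\dots,p$ is a topological ordering. Rates are unrestricted.
- $\mathcal M_{a,b}$ contains the models with all rates in $[a,b]$. The graph is unrestricted.

A *target* consists of a treatment node $k$, a value $x\le x_0$, and a function $g:\mathbb N_0^p\to[0,1]$. Its value is

$$\psi(M)=\mathbb E_M\{g(\boldsymbol X)\mid\mathrm{do}(X_k=x)\}.$$

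For $\alpha\in(0,1/2)$, an interval is *honest* over a class if it contains $\psi(M)$ with probability at least $1-\alpha$ for every $M$ in the class.

### 2.3 Working models and dispersion gaps

A *working model* $Q$ is a Poisson DAG without hidden variables, with graph $H$ and links $\mu_j(\boldsymbol X_{\mathrm{Pa}_H(j)})\in[a,b]$. It may be fitted on separate data by any method, and we treat it as fixed. Layers always refer to $H$. The *misfits* are

$$\delta_j=\mathbb E_M(\lambda_j-\mu_j)^2,\qquad\delta_+=\sum_j\delta_j .$$

PoET tests the dispersion gap $\Delta_{j|S}=\mathbb E\{\mathrm{Var}(X_j\mid\boldsymbol X_S)-X_j\}$. If $S$ contains only non-descendants of $j$, this equals $\mathbb E\,\mathrm{Var}(\lambda_j\mid\boldsymbol X_S)$. Call $M$ and $Q$ *concordant* if their graphs share a topological ordering. In that case, misfit is the gap plus the link error:

$$\delta_j=\Delta_{j|\mathrm{Pa}_H(j)}+\mathbb E\{\mu_j-\mathbb E(X_j\mid\boldsymbol X_{\mathrm{Pa}_H(j)})\}^2.\tag{2}$$

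The *margin* $\gamma(Q)$ is the minimum of $\mathbb E_Q\mathrm{Var}_Q(\mu_j\mid\boldsymbol X_S)$ over $H$-ancestral sets $S$ and nodes $j\notin S$ with $\mathrm{Pa}_H(j)\not\subseteq S$. An empty minimum is $\infty$. A *pre-treatment set* is a set $S\not\ni k$ such that both $S$ and $S\cup\{k\}$ are $H$-ancestral.

## 3 Dispersion-Calibrated Confidence Intervals

### 3.1 Interval construction

Algorithm 1 widens an estimate by an upper confidence bound on its causal bias. Its statistics are defined in Section 3.2. The constant $A=A(a,b,x_0)$ is the one in Lemma 1 and Theorem 2. Outputs are intersected with $[0,1]$.

**Algorithm 1: Dispersion-calibrated interval**

**Input:** data, working model $Q$, target $(k,x,g)$, and level $\alpha$.

**(a) Known ordering** $1,\dots,p$, respected by $H$.

1. Set $\widehat q_k=\mathrm{ub}(T_k^0;1,\alpha/3)$ and $\widehat q_+=\mathrm{ub}(\sum_{j\ge k}T^0_j;p,\alpha/3)$.
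2. With $S=\{1,\dots,k-1\}$, return $\widehat\psi_S\pm\{A\sqrt{\widehat q_k\min(1,\widehat q_+)}+e_n\}$.

**(b) Unknown ordering.**

1. Set $\widehat\kappa=2\max_{t\le L}\mathrm{ub}(W_t;R,\alpha/(2L))$.
2. Set $I=\psi(Q)\pm A\sqrt{\widehat\kappa}$.
3. If $A\widehat\kappa<\gamma(Q)$, intersect $I$ with the convex hull of the intervals $\widehat\psi_S\pm(A\widehat\kappa+e_n)$ over all pre-treatment sets $S$.
4. Return $I$.

### 3.2 Local statistics used by the intervals

**Effect estimator.** Put $w=\mathbb 1\{X_k=x\}/\pi(x;\mu_k)$ and $\bar g_S=\mathbb E_Q(g\mid\boldsymbol X_S,X_k=x)$. Let $\widehat\psi_S$ be the sample mean of the augmented inverse-probability score $w(g-\bar g_S)+\bar g_S$ (Robins et al., 1994), and let $\psi_S$ be its expectation. The score lies in $[-\bar w,\bar w]$, where $\bar w=1/\min_{\mu\in[a,b]}\pi(x;\mu)$. By Hoeffding's inequality,

$$\mathbb P(|\widehat\psi_S-\psi_S|>e_n)\le\alpha/3,\qquad e_n=\bar w\sqrt{2\log(6/\alpha)/n}.\tag{3}$$

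**Bounded dispersion score.** Define

$$T_j^0=\mathbb 1\{X_j=0\}-2^{1-X_j}e^{-\mu_j/2}+e^{-\mu_j}\in[-1,1].$$

If $X_j\sim\mathrm{Poisson}(\lambda)$ and $\mu_j=\mu$ is fixed, its mean is $q(\lambda,\mu)=(e^{-\lambda/2}-e^{-\mu/2})^2$.

**Entropic dispersion score.** Given $\widetilde\varphi:\mathbb N_0\to\mathbb R$, let $\varphi(\lambda)=\sum_z\widetilde\varphi(z)\pi(z;\lambda)$, and define

$$T_j=\widetilde\varphi(X_j)-\varphi(\mu_j)-\varphi'(\mu_j)(X_j-\mu_j),\qquad W_t=\sum_{j\in S_t}T_j.$$

The choice $\varphi(\lambda)=\lambda^2$ gives PoET's score $(X_j-\mu_j)^2-X_j$. We instead approximate $\Phi(\lambda)=\lambda\log\lambda$. Appendix A.2.3 constructs $\widetilde\varphi$ such that

$$\sup_{[a,b]}|\Phi''-\varphi''|\le\frac{a^2}{80b^3L},\qquad|T_j|\le B(1+X_j),\qquad B=(2L)^{C\log\log(8L)}.\tag{4}$$

Algorithm 1(b) uses $R=B(p+2bp+\log n)$.

**Upper confidence bound.** For a statistic $W$ and any $R>0$, let $W^\circ$ be $W$ clipped to $[-R,R]$. Let $\overline W$ and $\widehat v$ be the sample mean and unbiased sample variance of $W^\circ$. With $\ell=\log(2/\beta)$, set

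$$\mathrm{ub}(W;R,\beta)=\Big\{\overline W+\sqrt{2\widehat v\ell/n}+6R\ell/(n-1)\Big\}^+.$$

## 4 Theory

We first bound causal bias by population scores, and then turn to coverage and length. Proofs are in Appendix A.2. Below, $\Gamma_L$ denotes $(2L)^{C\log\log(8L)}$ for a sufficiently large $C$.

### 4.1 Bias guarantees

**Lemma 1 (Product bound).** *Fix an ordering that is topological for both $G$ and $H$, and let $S$ be the nodes preceding $k$. Put $q_j=\mathbb ET_j^0$ and $q_+=\sum_{j\notin S}q_j$. Then $0\le q_j\le\delta_j/4$ and*

$$|\psi(M)-\psi_S|\le A\sqrt{q_k\min(1,q_+)}.$$

Omitted-variable bias usually has a product form, with two factors that the analyst must guess. Here both factors are expectations of bounded functions of the data.

If the working ordering is wrong, $\mu_j$ may depend on descendants of $j$. Scores can then be negative and can conceal confounding. The next result controls this effect.

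**Theorem 2 (Order-free bound).** *Let $M\in\mathcal M_{a,b}$, let $Q$ be any working model, and put $\kappa=2\max_{t\le L}\mathbb E_MW_t$.*

*(i) $\mathrm{KL}(M\,\|\,P_U\otimes Q)\le\kappa$, and $\delta_j\le A\kappa$ for every $j$.*

*(ii) For every target, $|\psi(M)-\psi(Q)|\le A\sqrt\kappa$.*

*(iii) If $A\kappa<\gamma(Q)$, then $M$ and $Q$ are concordant, and $|\psi(M)-\psi_S|\le A\kappa$ for some pre-treatment set $S$.*

Part (i) is stronger than goodness of fit. Small scores force the entire hidden variable to be nearly independent of the counts. They also force each true mechanism to be close to the fitted one.

### 4.2 Coverage and optimality guarantees

**Theorem 3 (Known ordering).** *Algorithm 1(a) is honest over $\mathcal M_\uparrow$. For every $M\in\mathcal M_\uparrow$,*

$$\mathbb E|I|\le C_\alpha\sqrt{(\delta_k+n^{-1/2})\min\{1,\delta_++\sqrt{p/n}\}},$$

*where $C_\alpha$ also depends on $\alpha$.*

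**Theorem 4 (Unknown ordering).** *For every $Q$, Algorithm 1(b) is honest over $\mathcal M_{a,b}$. Let $M\in\mathcal M_{a,b}$ be concordant with $Q$, and put $\tilde r=\delta_++\Gamma_L\log(1/\alpha)\sqrt{p/n}$. Then*

$$\mathbb E|I|\le C\min\{1,\sqrt{\tilde r}\}.$$

*If every edge of $G$ belongs to $H$, then also $\mathbb E|I|\le C\tilde r/\sqrt{\min\{1,\gamma(Q)\}}$.*

The algorithms do not know the misfits. Concordance enters only the length bound, so coverage holds even if every working edge is reversed.

**Theorem 5 (Optimality).** *Let $n,p\ge2$ and $\bar\delta\ge0$, and put $r=\min\{1,\bar\delta+\sqrt{p/n}\}$. There is a constant $c_\alpha>0$, depending only on $\alpha$, with the following properties.*

*(i) Let $0\le\bar\delta_0\le\min(1,\bar\delta)$. There are an edgeless $Q$, a target, and a model $M\in\mathcal M_\uparrow\cap\mathcal M_{a,b}$ with $\delta_k\le\bar\delta_0$ and $\delta_+\le\bar\delta$ such that every interval honest over $\mathcal M_\uparrow\cap\mathcal M_{a,b}$ satisfies*

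$$\mathbb E_M|I|\ge c_\alpha\sqrt{(\bar\delta_0+n^{-1/2})\,r}.$$

*(ii) There are a $Q$ with at most two layers, a target, and a concordant $M\in\mathcal M_{a,b}$ with $\delta_+\le\bar\delta$ such that every interval honest over $\mathcal M_{a,b}$ satisfies*

$$\mathbb E_M|I|\ge c_\alpha\sqrt r.$$

Thus, in the worst case over working models and targets, Theorem 3 is optimal in all its parameters. The first bound of Theorem 4 is optimal for every fixed $L\ge2$.

The dimension enters part (i) because a confounder can leak a little information through each node while leaving the observed counts exactly independent. Its only trace is a small overdispersion at each node.

The last result needs no supplied working model. Split the sample in half. For every DAG $H$, estimate its links on the first half by cell means clipped to $[a,b]$, using $a$ in empty cells. Run Algorithm 1(b) on the second half at level $\alpha2^{-p^2}$, and intersect the resulting intervals.

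**Corollary 6 (No ordering, sufficiency, or faithfulness).** *For $n\ge4$, this interval is honest over $\mathcal M_{a,b}$. If $M\in\mathcal M_{a,b}$ and $G$ has maximum in-degree $d$, then*

$$\mathbb E|I|\le C\Big\{\sum_j\Delta_{j|\mathrm{Pa}_G(j)}+C^d\,\Gamma_p\log(1/\alpha)\,n^{-1/2}\Big\}^{1/2}.$$

*At every fixed $M\in\mathcal M_{a,b}$ without hidden variables, $|I|=O_P(n^{-1/2})$.*

For fixed $p\ge2$, Theorem 5(ii) shows that neither the uniform rate $n^{-1/4}$ nor the square-root dependence on the gaps can be improved.

## 5 Conclusion and Future Work

In a Poisson DAG, dispersion measures how much causal bias the data leave possible. It therefore supports finite-sample causal conclusions when equidispersion tests pass, and also when they fail by a small amount.

The guarantees rest on (1). They exclude, for example, a hidden count added directly to two observed counts. The constants are conservative, the enumerations of sets and graphs take exponential time, and we report no experiments. We do not know whether $\Gamma_L$ can be made polynomial in $L$, or whether Theorem 4 holds without known bounds on the rates.

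## A Appendix

### A.1 Comparison with Related Work

| Contribution | Closest line of work | What is missing there | What is added |
|---|---|---|---|
| Bias bound | Omitted-variable bias | Confounding strength is supplied externally | Both factors are bounded from data |
| Order-free bound | Poisson DAG learning | Causal error of an approximately fitting, misoriented graph | A bound valid with arbitrary hidden variables |
| Honest intervals | Inference after causal discovery | Hidden variables without faithfulness | Finite-sample coverage and minimax length |

**Count DAGs.** PoET proves pointwise consistency of graph recovery and violation detection for fixed $p$. Song et al. (2026) and Gao et al. (2026) enlarge the identifiable classes of causally sufficient count models. Zhang & Li (2026) allow confounding but use interventional data. Ni (2026) notes that extra-Poisson variation may reflect confounding. Separating rate variation from Poisson noise is also established in neuroscience (Vinci et al., 2016).

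**Sensitivity analysis.** The product form in Lemma 1 is that of the doubly robust remainder, and of the bounds of Cinelli & Hazlett (2020) and Chernozhukov et al. (2022). Knaeble et al. (2023) relate spurious binary association to the variation of latent propensities. Breunig (2026) derives bounds under information constraints. These analyses need an outside restriction on confounding. Here the Poisson mechanism makes its strength estimable.

**Inference after discovery.** Zhang & Spirtes (2003) obtain uniform consistency from strong faithfulness. Strieder & Drton (2023) and Wang et al. (2026) account for graph uncertainty in causally sufficient additive-noise models. Zhao (2026) compares honest lengths with those of an oracle who knows the graph.

**Borrowed techniques.** Measuring risk around a supplied fit follows Balakrishnan et al. (2023). Our hybrid divergences are closely related to causal directed information (Raginsky, 2011). Approximating $\lambda\log\lambda$ by an unbiasedly estimable function comes from entropy estimation (Jiao et al., 2015; Wu & Yang, 2016). We approximate its second derivative, so that the error is proportional to the divergence being bounded. The lower bounds use the testing reduction of Low (1997), the auto-Poisson law of Besag (1974), and a count analogue of the inconspicuous insider of Kyle (1985).

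### A.2 Proofs of the theoretical results

#### A.2.1 Auxiliary bounds

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the standard facts that $\mathrm{TV}\le h$, that $h^2\le\mathrm{KL}$, and that $h^2$ is subadditive over products. For $|f|\le1$,

$$P'f^2\le2Pf^2+2h^2,\qquad|Pf-P'f|\le h\,(6Pf^2+4h^2)^{1/2}.\tag{5}$$

The first inequality follows from $dP'\le2dP+2(\sqrt{dP}-\sqrt{dP'})^2$. The second follows from the first and the Cauchy–Schwarz bound $|Pf-P'f|\le h(2Pf^2+2P'f^2)^{1/2}$.

The next lemma is a form of a classical inequality (Kabanov et al., 1986).

**Lemma 7.** *Let $P,P'$ be laws of a finite sequence of counts, defined by successive kernels $P_j,P_j'$. Put $\mathcal H=\sum_j\mathbb E_Ph^2(P_j,P_j')$. Then $\mathrm{TV}(P,P')\le16\sqrt{\mathcal H}$.*

*Proof.* We may assume $\mathcal H\le1$. For $g\in[0,1]$, let $g_j$ be the result of integrating out the coordinates after $j$ with the kernels of $P'$. Put $f_j=g_j-g_{j-1}$, so that $P_j'f_j=0$. Define

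$$D=\sum_j\mathbb E_P|P_jf_j|,\qquad v=\sum_j\mathbb E_Pf_j^2.$$

Then $|Pg-P'g|\le D$. Telescoping $\mathbb E_Pg_j^2$ gives $v\le1+2D$. By (5) and Cauchy–Schwarz,

$$D^2\le\mathcal H(6v+4\mathcal H)\le\mathcal H(10+12D).$$

Hence $D\le12\mathcal H+\sqrt{10\mathcal H}\le16\sqrt{\mathcal H}$. □

**Lemma 8.** *Suppose $\beta\le1/2$ and $\mathbb E|W-W^\circ|\le R/n$. Then $\mathrm{ub}(W;R,\beta)\ge\mathbb EW$ with probability at least $1-\beta$, and*

$$\mathbb E\{\mathrm{ub}(W;R,\beta)-(\mathbb EW)^+\}^+\le C\ell\{\sqrt{\mathrm{Var}(W)/n}+R/n\}.$$

*Proof.* Theorem 4 of Maurer & Pontil (2009), rescaled to i.i.d. variables in $[-R,R]$, states that with probability at least $1-\beta$,

$$\mathbb EW^\circ\le\overline W+\sqrt{2\widehat v\ell/n}+14R\ell/\{3(n-1)\}.$$

Adding the clipping bias proves coverage, since $\ell\ge1$. The second claim follows from Jensen's inequality, because $\mathbb E\widehat v=n\mathrm{Var}(\overline W)=\mathrm{Var}(W^\circ)\le\mathrm{Var}(W)$. □

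#### A.2.2 Proof of the product bound

*Proof of Lemma 1.* In the common ordering, $\lambda_j$ and $\mu_j$ are determined before $X_j$ is drawn. Hence $q_j=\mathbb Eq(\lambda_j,\mu_j)$. For $\lambda\ge0$ and $\mu\in[a,b]$, the mean value theorem and monotonicity give

$$\tfrac14e^{-b-1}\min\{1,(\lambda-\mu)^2\}\le q(\lambda,\mu)\le\tfrac14(\lambda-\mu)^2.$$

This proves the first claim.

The squared Hellinger distance between the two Poisson laws is $2-2e^{-(\sqrt\lambda-\sqrt\mu)^2/2}\le\min\{2,(\lambda-\mu)^2/a\}$. Also $|\partial_\lambda\pi(x;\lambda)|\le1$. Therefore

$$h^2\{\pi(\cdot;\lambda),\pi(\cdot;\mu)\}\le Cq(\lambda,\mu),\qquad\Big\{\frac{\pi(x;\lambda)}{\pi(x;\mu)}-1\Big\}^2\le Cq(\lambda,\mu).\tag{6}$$

**Step 1: the bias is a product.** Let $\mathbb E^x$ be expectation given $(U,\boldsymbol X_S)$ under $\mathrm{do}(X_k=x)$. Put $m=\mathbb E^xg$ and $\rho=\pi(x;\lambda_k)/\pi(x;\mu_k)$. For bounded $f(U,\boldsymbol X)$,

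$$\mathbb E(wf\mid U,\boldsymbol X_S)=\rho\,\mathbb E^xf.\tag{7}$$

Since $\psi(M)=\mathbb Em$, it follows that

$$\psi_S-\psi(M)=\mathbb E\{(\rho-1)(m-\bar g_S)\}.$$

By (6), $\mathbb E(\rho-1)^2\le Cq_k$. As $|m-\bar g_S|\le1$, the bias is at most $C\sqrt{q_k}$.

**Step 2: the second factor.** Apply Lemma 7 to the nodes after $k$, given $(U,\boldsymbol X_S)$ and with $X_k=x$. By (6),

$$(m-\bar g_S)^2\le C\sum_{j\text{ after }k}\mathbb E^xq(\lambda_j,\mu_j).$$

Multiplying by $\rho$ and using (7) with $w\le\bar w$ gives $\mathbb E\{\rho(m-\bar g_S)^2\}\le Cq_+$.

On $\{\rho<1/2\}$ we have $|\rho-1|\le2(\rho-1)^2$. On its complement we use Cauchy–Schwarz. Thus

$$|\psi_S-\psi(M)|\le2\mathbb E(\rho-1)^2+\big[2\,\mathbb E(\rho-1)^2\;\mathbb E\{\rho(m-\bar g_S)^2\}\big]^{1/2}\le C\sqrt{q_kq_+},$$

where the last step uses $q_k\le q_+$. □

#### A.2.3 Proof of the order-free bound

**Construction of the score.** The function $F(\lambda)=e^\lambda\Phi(\lambda)$ is analytic on $|\lambda-b|<b$. By Cauchy's estimate, its $i$th Taylor coefficient at $b$ has modulus at most $C(b-a/2)^{-i}$. Its degree-$K$ Taylor polynomial $F_K$ therefore approximates $F$, together with two derivatives, within $Ce^{-cK}$ on $[a,b]$.

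Write $F_K(\lambda)=\sum_{z\le K}c_z\lambda^z$. The binomial theorem gives $|c_z|\le C^K$. Put $\widetilde\varphi(z)=z!\,c_z$ for $z\le K$, and zero otherwise. Then $\varphi=e^{-\lambda}F_K$ approximates $\Phi$, together with two derivatives, within $Ce^{-cK}$. Also $|\widetilde\varphi|\le(CK)^K$. Taking $K=\lceil C\log(2L)\rceil$ gives (4).

*Proof of Theorem 2.* Unmarked expectations are under $M$.

**Step 1: hybrid laws.** Define $M_t$ by drawing $U$, then drawing $\boldsymbol X_{S_t}$ from $Q$ independently of $U$, and then drawing the remaining nodes from their true mechanisms in their true order. Its density with respect to $P_U$ and counting measure is

$$\prod_{j\in S_t}\pi(X_j;\mu_j)\prod_{j\notin S_t}\pi(X_j;\lambda_j).$$

Thus $M_0=M$ and $M_L=P_U\otimes Q$. Put $\kappa_t=\mathrm{KL}(M\|M_t)$ and $\kappa_*=\max_t\kappa_t$. These are finite because all rates lie in $[a,b]$.

For $f\in C^2[a,b]$, define the linear functional

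$$J_t(f)=\sum_{j\in\mathcal L_t}\mathbb E\{f(\lambda_j)-f(\mu_j)-f'(\mu_j)(X_j-\mu_j)\}.$$

We have $\mathbb EX_j=\mathbb E\lambda_j$, $\mathbb E(X_j\log\lambda_j)=\mathbb E\Phi(\lambda_j)$, and $\mathbb E\widetilde\varphi(X_j)=\mathbb E\varphi(\lambda_j)$. None of these identities involves the working ordering. They give

$$\kappa_t=\sum_{s\le t}J_s(\Phi),\qquad\mathbb EW_t=\sum_{s\le t}J_s(\varphi).\tag{8}$$

Write $\mathcal B_f(\lambda,\mu)=f(\lambda)-f(\mu)-f'(\mu)(\lambda-\mu)$. Since $\mathbb E\{f'(\lambda_j)(X_j-\lambda_j)\}=0$,

$$J_t(f)=\sum_{j\in\mathcal L_t}\mathbb E\mathcal B_f(\lambda_j,\mu_j)+\sum_{j\in\mathcal L_t}\mathbb E\big[\{f'(\lambda_j)-f'(\mu_j)\}(X_j-\lambda_j)\big].\tag{9}$$

The second sum vanishes under concordance, but not in general.

**Step 2: control of the second sum.** Put $D_t=\sum_{j\in\mathcal L_t}\delta_j$. Let $\omega_j$ be a function of $(\lambda_j,\mu_j)$ with $|\omega_j|\le|\lambda_j-\mu_j|$, and let $0<u\le1/b$. Define

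$$Y=\sum_{j\in\mathcal L_t}\{u\omega_jX_j-\lambda_j(e^{u\omega_j}-1)\}.$$

Under $M_{t-1}$, for $j\in\mathcal L_t$, both $\lambda_j$ and $\mu_j$ are determined before $X_j\sim\mathrm{Poisson}(\lambda_j)$ is drawn. Successive conditioning gives $\mathbb E_{M_{t-1}}e^Y=1$. Jensen's inequality then gives $\mathbb EY\le\kappa_{t-1}$. Since $e^y-1-y\le y^2$ for $|y|\le1$,

$$\sum_{j\in\mathcal L_t}\mathbb E\{\omega_j(X_j-\lambda_j)\}\le\kappa_{t-1}/u+ubD_t.\tag{10}$$

**Step 3: misfit is controlled by divergence.** Apply (10) with $\omega_j=-a\log(\lambda_j/\mu_j)$ and $u=a/(4b^2)$. Since $\mathcal B_\Phi(\lambda,\mu)\ge(\lambda-\mu)^2/(2b)$, equation (9) gives

$$\kappa_*\ge\kappa_t-\kappa_{t-1}=J_t(\Phi)\ge\frac{D_t}{4b}-\frac{4b^2}{a^2}\kappa_{t-1}.$$

Hence

$$D_t\le C_1\kappa_*,\qquad C_1=20b^3/a^2.\tag{11}$$

**Step 4: the approximation error is absorbed.** Let $f=\Phi-\varphi$ and $\varepsilon=1/(4C_1L)$. By (4), $|f''|\le\varepsilon$. Apply (10) with $\omega_j=\{f'(\lambda_j)-f'(\mu_j)\}/\varepsilon$ and $u=1/b$. By (9) and (11),

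$$J_t(f)\le\varepsilon(D_t/2+b\kappa_{t-1}+D_t)\le2C_1\varepsilon\kappa_*=\frac{\kappa_*}{2L}.$$

By (8), $\kappa_t\le\mathbb EW_t+\kappa_*/2$ for $1\le t\le L$. Maximizing over $t$ gives $\kappa_*\le\kappa$. Together with (11), this proves (i).

**Step 5: interventions.** We have $\psi(M)=\mathbb E[g\mathbb 1\{X_k=x\}/\pi(x;\lambda_k)]$ and $\psi(Q)=\mathbb E_Q(wg)$. Therefore

$$|\psi(M)-\psi(Q)|\le\bar w^2\,\mathbb E|\lambda_k-\mu_k|+\bar w\,\mathrm{TV}(M,M_L)\le(\bar w^2\sqrt{C_1}+\bar w)\sqrt\kappa.$$

This proves (ii).

**Step 6: concordance.** Suppose a topological ordering of $G$ is not topological for $H$. Let $j$ be its first node that precedes one of its own $H$-parents, and let $S$ be the predecessors of $j$. Then $S$ is $H$-ancestral, and $\lambda_j$ is a function of $(U,\boldsymbol X_S)$. Under $M_L$, $U$ is independent of $\boldsymbol X$. Using (5) for the third inequality,

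$$\gamma(Q)\le\mathbb E_Q\mathrm{Var}_Q(\mu_j\mid\boldsymbol X_S)\le\mathbb E_{M_L}(\lambda_j-\mu_j)^2\le2\delta_j+2b^2\kappa_L\le(2C_1+2b^2)\kappa.$$

For $A\ge2C_1+2b^2$, this contradicts the hypothesis of (iii). So $M$ and $Q$ are concordant.

Equations (8) and (9) now give $\kappa_L=\sum_j\mathbb E\mathcal B_\Phi(\lambda_j,\mu_j)\ge\delta_+/(2b)$. Let $S$ be the predecessors of $k$ in a common ordering. The proof of Lemma 1 gives $|\psi(M)-\psi_S|\le C\delta_+\le2bC\kappa$. Taking $A$ to be the largest constant required here and in Lemma 1 completes the proof. □

#### A.2.4 Proofs of the coverage and length bounds

*Proof of Theorem 3.* Clipping is inactive because $|T^0_j|\le1$. Coverage follows from Lemmas 1 and 8, equation (3), and a union bound.

The statistic $\sum_{j\ge k}T_j^0$ is the sum of two terms. One is a martingale with variance at most $p$. The other is $\sum_{j\ge k}q(\lambda_j,\mu_j)\in[0,p]$, which has second moment at most $pq_+$. The variance of the statistic is therefore at most $2p(1+q_+)$. Lemma 8 gives

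$$\mathbb E\widehat q_k\le C_\alpha(\delta_k+n^{-1/2}),\qquad\mathbb E\min(1,\widehat q_+)\le C_\alpha\min\{1,\delta_++\sqrt{p/n}\}.$$

For the second bound, it suffices to consider $\delta_+\le1$ and $p\le n$. Cauchy–Schwarz now bounds the expected bias allowance. The term $e_n\le C_\alpha n^{-1/2}$ is no larger in order. □

*Proof of Theorem 4.*

**Step 1: coverage.** Successive conditioning gives $\mathbb Ee^{\|\boldsymbol X\|_1}\le e^{2bp}$. Put $N=2bp+\log n$, so that $R=B(p+N)$. By (4), $|W_t|\le B(p+\|\boldsymbol X\|_1)$. Since $(p+y)e^{-y}$ decreases on $y\ge0$,

$$\mathbb E|W_t-W_t^\circ|\le B\,\mathbb E\big[(p+\|\boldsymbol X\|_1)\mathbb 1\{\|\boldsymbol X\|_1>N\}\big]\le Re^{-N}e^{2bp}=R/n.$$

Lemma 8 shows that $\kappa\le\widehat\kappa$ with probability at least $1-\alpha/2$. On this event, the interval in line 2 covers by Theorem 2(ii).

If line 3 is also executed, then $A\kappa<\gamma(Q)$. Theorem 2(iii) then supplies a nonrandom set $S$ with $|\psi(M)-\psi_S|\le A\kappa$. Applying (3) to this one set adds at most $\alpha/3$ to the failure probability.

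**Step 2: size of $\widehat\kappa$.** Both length bounds are trivial if $\tilde r\ge1$, so assume $\delta_+\le1$ and $p\le n$. In a common ordering, the conditional mean of $T_j$ given $U$ and the earlier nodes is $\mathcal B_\varphi(\lambda_j,\mu_j)$. Its absolute value is at most $C(\lambda_j-\mu_j)^2$. Hence $|\mathbb EW_t|\le C\delta_+$. The martingale decomposition used for Theorem 3 gives $\mathrm{Var}(W_t)\le CpB^2$.

Also $R/n\le CB\sqrt{p/n}$. Summing the excess terms of Lemma 8 over $t$ yields

$$\mathbb E\widehat\kappa\le C\delta_++CLB\log(4L/\alpha)\sqrt{p/n}\le C\tilde r.$$

Jensen's inequality proves the first length bound.

**Step 3: the margin bound.** Suppose every edge of $G$ belongs to $H$. Each pre-treatment set is then the predecessor set of $k$ in a common ordering. Lemma 1 gives $|\psi_S-\psi(M)|\le C\delta_+$ for all these sets. There are at most $2^p$ of them, so Hoeffding's maximal inequality gives $\mathbb E\max_S|\widehat\psi_S-\psi_S|\le C\sqrt{p/n}$. The hull in line 3 thus has expected length at most $C\tilde r$.

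When line 3 is not executed, $A\widehat\kappa\ge\gamma(Q)$, and so $|I|\le2A\sqrt{\widehat\kappa}\le C\widehat\kappa/\sqrt{\gamma(Q)}$. Adding the two cases proves the claim. □

*Proof of Corollary 6.* There are at most $2^{p^2}$ DAGs. Coverage follows from Theorem 4 and a union bound, conditionally on the first half. For length, it suffices to consider $H=G$.

Consider a parent cell $z$ of node $j$, containing $N_z$ training observations. Given $N_z$, the clipped cell mean has mean squared error at most $C/(1+N_z)$. For this binomial count, $\mathbb E(1+N_z)^{-1}\le C\min\{1,1/(nP(z))\}$. Successive conditioning gives $P(z)\le\prod_ib^{z_i}/z_i!$. The expected link error in (2) is therefore at most

$$C\sum_z\min\{P(z),1/n\}\le Cn^{-1/2}\sum_z\sqrt{P(z)}\le C^{d+1}n^{-1/2}.$$

Theorem 4 and Jensen's inequality give the stated bound. Powers of $p$ are absorbed into $\Gamma_p$.

Now suppose there are no hidden variables. Delete from $G$ every edge on which the child's link does not depend. The distribution has full support, so $\mathbb E\,\mathrm{Var}(\lambda_j\mid\boldsymbol X_S)>0$ whenever $S$ omits a remaining parent. The true margin is thus positive.

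The fitted links converge in every cell. By Scheffé's lemma, the fitted law converges in total variation. Each quantity defining the margin has the form $\min_f\mathbb E_Q\{\mu_j-f(\boldsymbol X_S)\}^2$ with $f$ valued in $[a,b]$, so it converges too. Finally, $\delta_+=O_P(n^{-1/2})$. The second bound of Theorem 4 gives $|I|=O_P(n^{-1/2})$. □

#### A.2.5 Proofs of the lower bounds

In this subsection, $c$ and $C$ are absolute constants, and $c_0\le1/8$ is chosen sufficiently small in terms of $\alpha$. Every target has $x=0$, and every rate lies in $[1/2,2]$.

Suppose $M'$ and $M''$ belong to the honesty class, and their $n$-sample observed laws are within total variation $\epsilon$ of that of $M$. Under $M$, an honest interval contains both targets with probability at least $1-2\alpha-2\epsilon$. Hence

$$\mathbb E_M|I|\ge(1-2\alpha-2\epsilon)\,|\psi(M')-\psi(M'')|.\tag{12}$$

We also use the following fact. Let $\Sigma$ be a sum of $m$ i.i.d. centered variables with variance at least one and fourth moment at most $C$. Hölder's inequality gives

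$$\mathbb E\Sigma^+=\mathbb E\Sigma^-\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{2(\mathbb E\Sigma^4)^{1/2}}\ge c\sqrt m.\tag{13}$$

Throughout, $m=p-1$.

*Proof of Theorem 5(i).* Let $Q$ have independent $\mathrm{Poisson}(1)$ coordinates. Take $k=1$, $\Sigma=\sum_{j\ge2}(X_j-1)$, and $g=\mathbb 1\{\Sigma>0\}$.

**Step 1: the observed laws.** For $0\le s\le1/2$, let $\nu_s=\frac12\pi(\cdot;1+s)+\frac12\pi(\cdot;1-s)$. Its density $f_s$ with respect to $\mathrm{Poisson}(1)$ is at least $1/4$. Direct summation gives $\mathbb Ef_sf_u=\cosh(su)$ under $\mathrm{Poisson}(1)$. Therefore

$$h^2(\nu_s,\nu_u)\le2\,\mathbb E(f_s-f_u)^2=2\sum_{i\ge1}\frac{(s^{2i}-u^{2i})^2}{(2i)!}\le2(s^2-u^2)^2.\tag{14}$$

Set

$$t_0^2=c_0\bar\delta_0,\qquad t^2=t_0^2+c_0n^{-1/2},$$
$$s_0^2=c_0\min(1,\bar\delta)/m,\qquad s^2=s_0^2+c_0\min\{(nm)^{-1/2},m^{-1}\}.$$

Then $t^2\le2c_0$ and $c_0r/2\le ms^2\le2c_0$.

Let $M$ have independent hidden rates, with fair signs, equal to $1\pm t_0$ at node 1 and $1\pm s_0$ elsewhere. It satisfies both misfit constraints. Define $M'$ in the same way from $(t,s)$. By (14), their $n$-sample laws are within total variation $2c_0$. We now construct $M''$ with exactly the observed law of $M'$.

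**Step 2: a confounder that creates no dependence.** Let $\zeta$ be a hidden fair sign, and put $\lambda_1=1-t\zeta$. Recursively define $v_j=\mathbb E(\zeta\mid X_1,\dots,X_j)$, which is a fixed function of those counts. For $j\ge2$, put $\lambda_j=1+s\xi_j$. Here the sign $\xi_j$ is generated from a fresh hidden uniform variable so that

$$\mathbb E(\xi_j\mid\zeta,X_1,\dots,X_{j-1})=(\zeta-v_{j-1})/2\in[-1,1].$$

This defines $M''\in\mathcal M_\uparrow\cap\mathcal M_{a,b}$. Given the observed past alone, $\xi_j$ is fair. The observed law is therefore $\nu_t\otimes\nu_s^{\otimes m}$, as under $M'$.

**Step 3: information accumulates.** Define

$$\eta(z)=\frac{\pi(z;1+s)-\pi(z;1-s)}{2\nu_s(z)}=\tanh(z\operatorname{artanh}s-s).$$

Given $\zeta$ and the observed past, $X_j$ has mass function $\nu_s(z)\{1+\eta(z)(\zeta-v_{j-1})/2\}$. Bayes' rule gives

$$v_j=v_{j-1}+\tfrac12(1-v_{j-1}^2)\,\eta(X_j).\tag{15}$$

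Under $\nu_s$, both $\eta(z)$ and $z-1$ are centered. Taylor's theorem gives $|\eta(z)-s(z-1)|\le Cs^3(1+z)^3$.

Let $\mathbb E_0$ denote expectation under $M''$ given $X_1=0$. On this event $v_1=\tanh t$, and (15) gives $\mathbb E_0v_j^4\le\mathbb E_0v_j^2\le t^2+Cms^2\le Cc_0$. By orthogonality of martingale differences,

$$\mathbb E_0(v_p-v_1-s\Sigma/2)^2\le Cms^6+Cc_0ms^2\le Cc_0ms^2.$$

Together with (13), this yields, for small $c_0$,

$$\mathrm{Cov}_0(g,\zeta)=\mathbb E_0\{g\,(v_p-v_1)\}\ge\tfrac s2\mathbb E_0\Sigma^+-C\sqrt{c_0}\,s\sqrt m\ge cs\sqrt m.$$

**Step 4: the targets differ.** Put $g_\pm=\mathbb E_0(g\mid\zeta=\pm1)$. The treatment depends on the hidden variables only through $\zeta$, so $\psi(M'')=(g_++g_-)/2$. Under $M'$ the treatment is unconfounded, so

$$\psi(M')=\mathbb E_0g=\psi(M'')+v_1(g_+-g_-)/2.$$

Since $\mathrm{Cov}_0(g,\zeta)=(1-v_1^2)(g_+-g_-)/2$, we obtain $\psi(M')-\psi(M'')\ge cts\sqrt m$. Equation (12) completes the proof. □

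*Proof of Theorem 5(ii).* We give one example for each term in $r$. The one with the larger lower bound proves the claim.

**Step 1: a two-layer model.** Put $\theta=c_0\min\{1,(m/n)^{1/4}\}$ and $\varepsilon=\theta/\sqrt m$. Under $Q$, let $Z_1,\dots,Z_m$ be independent $\mathrm{Poisson}(1)$ roots, and put $\Sigma=\sum_j(Z_j-1)$. The treatment is

$$Y\mid\boldsymbol Z\sim\mathrm{Poisson}\{\mu(\varepsilon\Sigma)\},\qquad\mu(u)=1+\tfrac12\sin u.$$

Take $M=Q$, so that $\delta_+=0$, and take $g=\mathbb 1\{\Sigma<0\}$. Then $\psi(M)=\mathbb E_Qg$. We have $e^{-\mu(u)}=e^{-1}(1-u/2)+O(u^2)$ uniformly in $u$. By (13),

$$\mathbb E_Q(g\mid Y=0)-\psi(M)=\frac{\mathrm{Cov}_Q(g,e^{-\mu(\varepsilon\Sigma)})}{Q(Y=0)}\ge c\theta-C\theta^2.\tag{16}$$

**Step 2: the reversed kernels are nearly Poisson.** Given $Y=y$ and $Z_1,\dots,Z_{j-1}$, the mass function of $Z_j$ under $Q$ is proportional to $\pi(z;1)F(z)$. Here

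$$F(z)=\mathbb E\,\pi\{y;\mu(\varepsilon(z+\Sigma'))\},\qquad\Sigma'=\Sigma-Z_j,$$

and the expectation averages over the later roots with their unconditional laws. Regard $z$ as real.

The first two derivatives of $u\mapsto\log\pi\{y;\mu(u)\}$ are bounded in absolute value by $y+1$ and $2(y+1)$. With $\beta=\varepsilon(y+1)$, differentiation under the expectation gives

$$|(\log F)'|\le\beta,\qquad|(\log F)''|\le3\beta^2.$$

If $\beta\le1/2$, set $\lambda_j=\exp\{(\log F)'(0)\}\in[1/2,2]$. The conditional mass function is then proportional to $\pi(z;\lambda_j)e^{\omega(z)}$, where $|\omega(z)|\le\min(\frac32\beta^2z^2,z)$. Thus $|e^{\omega(z)/2}-1|\le\beta^2z^2e^{z/2}$. In the norm of $L^2\{\pi(\cdot;\lambda_j)\}$, the Hellinger distance from $\mathrm{Poisson}(\lambda_j)$ is

$$\Big\|\frac{e^{\omega/2}}{\|e^{\omega/2}\|}-1\Big\|\le2\|e^{\omega/2}-1\|\le C\beta^2.$$

If $\beta>1/2$, set $\lambda_j=1$. The bound $C\beta^2$ then holds trivially.

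**Step 3: the reversed model.** Under $M'$, first draw $Y$ from a hidden rate distributed as $\mu(\varepsilon\Sigma)$. Then draw each $Z_j$ with the rate $\lambda_j(Y,Z_1,\dots,Z_{j-1})$ just defined. This model belongs to $\mathcal M_{a,b}$, gives $Y$ its law under $Q$, and has $\psi(M')=\mathbb E_{M'}(g\mid Y=0)$.

Since $\mathbb E_Q\beta^4\le C\varepsilon^4$, Lemma 7 bounds the total variation between the $n$-sample laws by

$$C\sqrt{nm\varepsilon^4}=C\theta^2\sqrt{n/m}\le Cc_0^2.$$

For one observation the bound is $C\theta^2$. Since $Q(Y=0)\ge e^{-3/2}$, equation (16) gives $\psi(M')-\psi(M)\ge c\theta-C\theta^2$. Equation (12), with $M''=M$, yields the lower bound $c_\alpha\min\{1,(p/n)^{1/4}\}$.

**Step 4: the misfit term.** Now let $Q$ have independent $\mathrm{Poisson}(1)$ coordinates, and put $\theta=\frac12\sqrt{\min(1,\bar\delta)}$. Let $(N_1,N_2)$ have the auto-Poisson law

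$$\mathbb P(N_1=i,N_2=j)\propto2^{-i-j}(1-\theta)^{ij}/(i!\,j!).$$

Form $X_1$ and $X_2$ by adding independent $\mathrm{Poisson}(1/2)$ variables to $N_1$ and $N_2$. Let all other nodes be independent $\mathrm{Poisson}(1)$.

Given $(N_1,X_1)$, the count $X_2$ is Poisson with rate $\Lambda(N_1)$, where $\Lambda(i)=\{1+(1-\theta)^i\}/2\in[1/2,1]$. The same holds with the indices exchanged.

Define $M$, with the single edge $1\to2$, from two independent hidden uniform variables. The first draws $\lambda_1$ from the law of $\Lambda(N_2)$. The second draws $\lambda_2$ from the conditional law of $\Lambda(N_1)$ given $X_1$. Define $M'$ symmetrically, with edge $2\to1$. Both models produce the law of $\boldsymbol X$ above.

Each $N_i$ is stochastically smaller than $\mathrm{Poisson}(1/2)$, and $|1-\Lambda(i)|\le\theta i/2$. Hence $\delta_+\le3\theta^2/8\le\bar\delta$ under $M$.

For $k=1$ and $g=\mathbb 1\{X_2=0\}$,

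$$\psi(M)=e^{-1},\qquad\psi(M')=\mathbb Ee^{-\Lambda(N_1)}\ge e^{-1}\{1+\tfrac\theta2\mathbb P(N_1\ge1)\}.$$

Conditioning on $N_2=0$ shows that $\mathbb P(N_1\ge1)\ge e^{-1/2}(1-e^{-1/2})$. The targets therefore differ by at least $c\theta$. Equation (12), with $\epsilon=0$, yields the lower bound $c_\alpha\sqrt{\min(1,\bar\delta)}$. □
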